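# Limits of the Sparsity Principle for Partially Observable Causal Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsity and Gaussianity constraints identify masked causal variables under piecewise linear mixing. Xu et al. (2024), who proved this, asked which other nonlinear classes admit such a guarantee. We show that their theorem already fails for quadratic mixing, and we determine exactly what survives in two classes. For rational mixing functions with rational inverses, identifiability holds if and only if, in every maximal mask, all variables but at most one can be hidden individually. As a result, $n$ variables need $n$ distinct masks, whereas about $\log_2 n$ suffice for piecewise linear mixing. For piecewise cubic mixing, identifiability fails as soon as three variables are ever measured together. The counterexamples hold even when the masks and the latent distribution are known. The matching result for rational mixing needs no information about the masks, and rests on a new rigidity theorem for rational maps that preserve normality.

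## 1. Introduction

Causal representation learning (CRL) seeks to recover latent causal variables from their mixtures. In the partially observable setting of Xu et al. (2024), each sample depends on a random subset of these variables, called its mask. For Gaussian variables and piecewise linear mixing, they prove that a representation is disentangled if it reconstructs the data, is sparse, and is Gaussian given the mask. Their conclusion raises two theoretical questions. The first, whether samples must be grouped by mask, was answered by Xu, Lachapelle and Magliacane (2026). The second is which other nonlinear mixing functions can be allowed.

In this work, we study the second question. The nonlinear counterexample of Xu et al. does not settle it, because its representation is not Gaussian.

The answer depends on a property of the masks that plays no role in the piecewise linear case. As a motivating example, suppose that three objects are photographed either alone or all together. These four masks suffice for piecewise linear mixing. They do not suffice for quadratic mixing, even if we add photographs of one pair. Once we add a second pair, they suffice for every rational mixing function with a rational inverse, whatever its degree.

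Our contributions, summarized in Table 1, are the following:

- We introduce a *leave-one-out* condition on masks. Whenever it fails, we construct polynomial counterexamples for every Gaussian causal model (Thm. 3.2).
- We prove that these examples mark the exact boundary. The same condition gives identifiability for rational mixing, without groups or genericity assumptions (Thm. 3.3).
- We deduce a tight lower bound of $n$ masks (Cor. 3.5). With $2\log_2 n$ masks, an exact solution can be uncorrelated with every true variable (Example 3.2).
- We characterize identifiability for piecewise cubic and semialgebraic mixing (Thm. 3.6).

| Mixing function and decoder | Identifiable exactly when | Fewest masks |
|---|---|---|
| Piecewise linear | always (Xu et al., 2024) | $(1+o(1))\log_2 n$ |
| Rational, with rational left inverse | leave-one-out condition holds | $n$ |
| Piecewise cubic, or semialgebraic | masks have size $\le2$, and $\mu_i\mu_j=0$ for every mask $\{i,j\}$ | $n$ |

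*Table 1. Identifiability under Ass. 2.1. The vector $\mu$ is the mean of the causal variables.*

## 2. Problem setting

**Causal variables and masks.** Let $n\ge2$ and $C\sim N(\mu,\Sigma)$ on $\mathbb R^n$, with $\Sigma$ positive definite. The set of measured variables is a random set $S\subseteq[n]$, independent of $C$, with support $\mathcal S$. We call the members of $\mathcal S$ *masks*. A mask is *maximal* if no other mask contains it.

**Masked causal variables.** We set $Z_i=C_i\mathbf 1\{i\in S\}$. The support of $Z$ is $\mathcal Z=\bigcup_{s\in\mathcal S}\mathbb R^s$, where $\mathbb R^s$ is the coordinate subspace indexed by $s$.

**Observations.** We observe $X=f(Z)$, where $f:\mathbb R^n\to\mathbb R^d$ is continuous and injective.

**Learned representation.** Xu et al. consider a continuous encoder $g:f(\mathcal Z)\to\mathbb R^n$ and a decoder $\hat f$ such that

$$\hat f(g(X))=X\quad\text{almost surely},\tag{1}$$

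$$\mathbb E\|g(X)\|_0\le\mathbb E\|Z\|_0,\tag{2}$$

$$g(X)\mid S=s\ \text{ is a possibly degenerate Gaussian, for all }s\in\mathcal S.\tag{3}$$

Enforcing (3) requires grouping the samples by mask. The following weaker constraint does not:

$$g(X)\ \text{ follows a finite mixture of possibly degenerate Gaussians.}\tag{3'}$$

We keep their assumption on the masks throughout the paper.

**Assumption 2.1** (Sufficient support index variability; Lachapelle et al., 2023). For all $i\ne j$, some mask contains $j$ and omits $i$.

This assumption is unavoidable. If $j$ is sometimes measured, but never without $i$, then replacing $Z_i$ by $Z_i+Z_j$ respects (1)–(3).

**Definition 2.2.** Let $\mathcal F$ be a class of continuous injective maps from $\mathbb R^n$ to Euclidean spaces. The model is *identifiable in $\mathcal F$* if, whenever $f,\hat f\in\mathcal F$ and a continuous $g$ satisfy (1)–(3), the vector $g(X)$ equals $Z$ almost surely up to a fixed permutation and nonzero scaling of the coordinates.

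**Definition 2.3.** A map is *rational on a set $A$* if each component is a ratio of real polynomials whose denominator has no zero in $A$. A *rational embedding* is a rational map on $\mathbb R^n$ with a left inverse that is rational on its image.

Rational embeddings are the decoders of autoencoders built from the four arithmetic operations. They include all compositions of injective linear maps and coupling layers with rational shifts and nonvanishing rational scales. We place no bound on the degree.

## 3. Identifiability beyond Piecewise Linear Mixing

All our counterexamples have the same form. We call $(f,\hat f)$ an *indistinguishable pair* if $f=\hat f\circ v$ for a homeomorphism $v$ of $\mathbb R^n$ such that

- $(S,v(Z))$ has the same law as $(S,Z)$, and
- $v$ is not affine on $\mathbb R^s$, for some mask $s$.

The representation $\hat f^{-1}(X)=v(Z)$ then satisfies (1)–(3). Revealing $\mu$, $\Sigma$ and the mask of every sample would not rule it out. It is also not a permutation of element-wise invertible continuous transformations of $Z$, since a monotone map between two normal laws is affine.

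### 3.1 Is support variability enough for quadratic $f$?

**Example 3.1.** Let $C\sim N(0,I_3)$, with masks $\{1\},\{2\},\{3\},\{1,2\},\{1,2,3\}$. Write $\zeta=z_1+\mathrm iz_2$ and define

$$f(z)=\big((1+\mathrm iz_3)\zeta,\ z_3\big),\qquad \hat f(z)=\big((1-\mathrm iz_3)\zeta,\ z_3\big).$$

Both maps are quadratic diffeomorphisms of $\mathbb R^3$ with rational inverses. The map $v=\hat f^{-1}\circ f$ rotates $\zeta$ by the angle $2\arctan z_3$. It preserves $N(0,I_3)$, and it fixes the third axis and the plane $z_3=0$ pointwise. Hence $(f,\hat f)$ is an indistinguishable pair.

The example exploits two variables, neither of which is ever the only one hidden. This suggests the following condition.

**Assumption 3.1** (Leave-one-out variability). For every maximal mask $s$, and for all $i\in s$ with at most one exception, there is a mask $t$ with $s\setminus t=\{i\}$.

The mask $t$ may contain variables outside $s$. The assumption holds, for instance, when all $2^n$ masks occur, or when the masks are all sets of a fixed size $0<k<n$.

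**Theorem 3.2** (Non-identifiability for Polynomial $f$). *Suppose that Ass. 3.1 fails. For every $\mu$ and $\Sigma$:*

*(a) there is an indistinguishable pair of polynomial maps $\mathbb R^n\to\mathbb R^{n+1}$, both of which are rational embeddings;*

*(b) every rational embedding $f$ belongs to an indistinguishable pair of rational embeddings.*

*If $C\sim N(0,I)$, there is also an indistinguishable pair of piecewise quadratic maps with polyhedral pieces.*

The proof is in App. A.1. Part (b) shows that the failure is not confined to special mixing functions.

### 3.2 Rational Mixing Function

Our main result is that Thm. 3.2 describes the only obstruction.

**Theorem 3.3** (Element-wise Identifiability for Rational $f$). *Suppose that Ass. 3.1 holds. Let $f,\hat f$ be rational embeddings and let $g$ be continuous. If (1), (2) and (3′) hold, then $g\circ f$ is a permutation composed with a nonzero element-wise scaling on $\mathcal Z$.*

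*Consequently, the model is identifiable in the class of rational embeddings if and only if Ass. 3.1 holds.*

We prove this in App. C.1. The mechanism differs from the piecewise linear case. There, Gaussianity alone makes $g\circ f$ affine, and sparsity only selects the axes. Here, Gaussianity leaves nonlinear symmetries of arbitrarily high degree, and the masks have to remove them. They do so through the following result.

**Theorem 3.4** (Rigidity). *Let $v$ be a bijection of $\mathbb R^m$ such that $v$ and $v^{-1}$ are rational on $\mathbb R^m$. Suppose that $v$ carries some non-degenerate Gaussian to a non-degenerate Gaussian. If $v$ maps each of the hyperplanes $\{z_i=0\}$, $i=1,\dots,m-1$, onto itself, then $v$ is affine.*

The number $m-1$ is optimal. Rotating the last two coordinates by the angle $2\arctan(z_{m-1}^2+z_m^2)$ preserves $N(0,I)$ and the first $m-2$ hyperplanes.

The proof is in App. B, and its outline is as follows. Gaussianity forces $v$ to preserve a quadratic function and, up to a constant, volume. A nonlinear rational map can do this only if it has poles at non-real points, such as $z_3=\pm\mathrm i$ in Example 3.1. We classify the possible poles and deduce that the product $z_1\cdots z_{m-1}$ is preserved up to a constant. We then show that $v$ intertwines two reflections. Their mirrors provide the missing $m$-th hyperplane, and comparing the resulting $m$ products gives the theorem.

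### 3.3 How many masks are needed?

**Corollary 3.5** (Number of Masks). *For every $\mu$ and $\Sigma$, identifiability in any class containing the polynomial maps of Thm. 3.2(a) requires at least $n$ nonempty masks. For rational embeddings, the $n$ masks $[n]\setminus\{i\}$ suffice.*

The proof is in App. C.2. By contrast, Ass. 2.1 can be met with $K$ masks whenever $\binom K{\lfloor K/2\rfloor}\ge n$. One assigns to each variable a different set of $\lfloor K/2\rfloor$ masks, and this is optimal (Spencer, 1970). Passing from piecewise linear to rational mixing therefore costs exponentially more masks. Xu et al. (2024, App. D.4) give $n$ as the minimum for Ass. 2.1. That figure is too large for their theorem, but it is exact for Thm. 3.3.

With logarithmically many masks, the failure can be complete.

**Example 3.2.** Let $n=2^k$ with $k\ge7$, let $C\sim N(0,I)$, and let $f$ be the identity. Index the variables by binary strings of length $k$, and take the $2k$ masks obtained by fixing one bit. Each mask measures half of the variables, and Ass. 2.1 holds. In App. A.2 we construct a rational encoder and decoder that satisfy (1)–(3), with

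$$\operatorname{Corr}\big(g(X)_a,\,Z_b\big)=0\qquad\text{for all }a,b\in[n].$$

The mean correlation coefficient (MCC) of this exact solution is zero.

### 3.4 Piecewise Polynomial Mixing Function

Both piecewise linear maps and rational embeddings allow identifiability when the masks vary enough. One may therefore hope for a theorem covering semialgebraic maps, which include both. This fails even when all $2^n$ masks occur. Below, piecewise polynomial maps have finitely many semialgebraic pieces.

**Theorem 3.6** (Identifiability for Piecewise Cubic $f$). *Let $\mathcal F$ consist of continuous injective semialgebraic maps and contain all those that are piecewise cubic. The model is identifiable in $\mathcal F$ if and only if every mask has at most two elements and $\mu_i\mu_j=0$ for every two-element mask $\{i,j\}$.*

The proof is in App. C.3. The counterexamples have only two pieces. A standard construction (App. A.3) shows that analyticity cannot replace rationality either.

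**Proposition 3.7.** *If some mask has at least two elements, there is an indistinguishable pair of real-analytic diffeomorphisms of $\mathbb R^n$.*

## 4. Related Work

Closest to our work are Xu et al. (2024) and Xu, Lachapelle and Magliacane (2026). The latter replace (3) by (3′), under a genericity assumption. Both build on Kivva et al. (2022) and on the sparsity argument of Lachapelle et al. (2023). These Gaussian results, like those of Wu (2026), assume piecewise affine mixing. We use the same constraints in other function classes and obtain necessary and sufficient conditions.

Other works allow curved mixing functions under different assumptions. Ahuja et al. (2023) study polynomial decoders whose coefficient matrix has full column rank. Such decoders have affine left inverses, so they are special rational embeddings. Manring and Huang (2026) allow analytic mixing for i.i.d. sources whose densities have kinks, which excludes Gaussians. Their proof, like ours, divides a component of the indeterminacy by the equation of a preserved hyperplane. Gao and Sick (2026) use known visibility patterns and consecutive observations, whereas our observations are unpaired.

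Several of our tools are classical. Radius-dependent rotations appear as counterexamples in Hyvärinen and Pajunen (1999), and rational versions are used in real algebraic geometry (Huisman and Mangolte, 2009). Prop. 3.7 adapts the measure-preserving flows used by Buchholz et al. (2022). Nonlinear maps that preserve normality were studied by Linnik and Eidlin (1968). The principle that algebraic ones preserve spheres, of which Lemma B.1 is a version, goes back to Eidlin (1972). Constraining birational maps through forms with logarithmic poles is an idea of Iitaka (1982). To our knowledge, Thm. 3.4 and the characterizations in Thms. 3.3 and 3.6 are new.

## 5. Conclusions and Limitations

We determined which masks make the sparsity principle valid for rational embeddings and for piecewise cubic maps. The first class requires exponentially more masks than piecewise linear maps. The second permits almost no joint measurement.

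Two intermediate classes remain open: piecewise quadratic maps, and injective polynomials without a rational left inverse. Thm. 3.2 gives a necessary condition once such maps are admitted, but we do not know whether it is sufficient. Our results also concern exact constraints on the population distribution. They give no finite-sample guarantee, and we report no experiments.

---

## A. Proofs of the counterexamples

**Lemma A.1** (Twists). *Let $s$ be a mask, and let $(\zeta,\xi)\in\mathbb C\times\mathbb R^{n-2}$ be affine coordinates on $\mathbb R^n$ such that $\xi$ includes all $z_k$ with $k\notin s$. Assume that, given $S=s$, the vector $\zeta(Z)$ has law $N(0,I_2)$ and is independent of $\xi(Z)$. Let $h$ be a continuous real function of $(|\zeta|^2,\xi)$ that is nonconstant on $\mathbb R^s$ and satisfies $h\zeta=0$ on $\mathbb R^t$ for every mask $t\neq s$. Then*

$$f=\big((1+\mathrm ih)\zeta,\ \xi,\ h\big),\qquad \hat f=\big((1-\mathrm ih)\zeta,\ \xi,\ h\big)$$

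*have rational left inverses and form an indistinguishable pair, with*

$$v(\zeta,\xi)=\Big(\frac{1+\mathrm ih}{1-\mathrm ih}\,\zeta,\ \xi\Big).$$

*Proof.* The left inverses are $(a,\xi,c)\mapsto(a/(1\pm\mathrm ic),\xi)$. The map $v$ preserves $|\zeta|$ and $\xi$, hence also $h$. Therefore $f=\hat f\circ v$, and $v^{-1}$ is obtained by replacing $h$ with $-h$.

Given $S=s$, $|\zeta|$ and $\xi$, the phase of $\zeta$ is uniform. So $v$ preserves the law of $Z\mid S=s$. On the subspace of every other mask, $v$ is the identity.

Suppose that $v$ is affine on $\mathbb R^s$. Its first component vanishes where $\zeta=0$, so it equals $M\zeta$ for a fixed real-linear map $M$. Taking $\zeta$ real and positive shows that $(1+\mathrm ih)/(1-\mathrm ih)$ is constant on $\mathbb R^s$. Then so is $h$, a contradiction. ∎

### A.1 Proof of Theorem 3.2

Since Ass. 3.1 fails, there are a maximal mask $s$ and distinct $i,j\in s$ such that $s\setminus t$ is never $\{i\}$ or $\{j\}$. Put $r=s\setminus\{i,j\}$. For every mask $t\ne s$, the set $s\setminus t$ is nonempty. It therefore meets $r$ or equals $\{i,j\}$.

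Given $C_r=z_r$, the pair $(C_i,C_j)$ has law $N(b(z_r),LL^\top)$, with $b$ affine and $L$ invertible. Let $\xi=(z_k)_{k\ne i,j}$ and

$$\zeta=L^{-1}\big((z_i,z_j)-b(z_r)\big),\qquad h=\big(|\zeta|^2-|L^{-1}b(z_r)|^2\big)\prod_{k\in r}z_k .$$

If $s\setminus t$ meets $r$, the product vanishes on $\mathbb R^t$. If $s\setminus t=\{i,j\}$, the first factor vanishes there. Lemma A.1 gives (a). Since $v$ and $v^{-1}$ are rational on $\mathbb R^n$, the pair $(f,f\circ v^{-1})$ gives (b) for any rational embedding $f$.

For the last claim, note that $r\neq\emptyset$ by Ass. 2.1. Apply Lemma A.1 with $\zeta=z_i+\mathrm iz_j$ and $h=\min_{k\in r}|z_k|$. ∎

### A.2 Construction for Example 3.2

Fix a mask $s$. Each of the other $2k-1$ masks $t$ has $|s\setminus t|\ge n/4\ge2(2k-1)$. We can therefore greedily choose disjoint pairs, one inside each $s\setminus t$, and complete them to a partition of $s$ into $n/4$ pairs. Regard the pairs as complex coordinates $\zeta_l$, with $l$ taken modulo $n/4$, and put $\rho_l=|\zeta_l|^2$.

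Let $v_s$ fix the coordinates outside $s$ and act by

$$\zeta_l\mapsto\hat\zeta_l=\frac{1+\mathrm ih_l}{1-\mathrm ih_l}\,\zeta_l,\qquad h_l=\lambda(\rho_{l+1}-\rho_{l+2})\prod_{l'}\rho_{l'} .$$

This is a rational bijection with a rational inverse. It preserves $\mathbb R^s$ and the law of $Z\mid S=s$, and it is the identity on every other $\mathbb R^t$. The composition $v$ of all the $v_s$ thus agrees with $v_s$ on $\mathbb R^s$. Hence $g=v$ and $\hat f=v^{-1}$ satisfy (1)–(3).

Condition on $S=s$. Given the radii, the phases are independent and uniform. So all means vanish, as do all moments $\mathbb E[\hat\zeta_l\zeta_{l'}]$ and $\mathbb E[\hat\zeta_l\bar\zeta_{l'}]$, except possibly

$$\mathbb E[\hat\zeta_l\bar\zeta_l]=\mathbb E\Big[\rho_l\,\frac{1-h_l^2+2\mathrm ih_l}{1+h_l^2}\Big].$$

This number does not depend on $l$ or $s$. Exchanging $\rho_{l+1}$ and $\rho_{l+2}$ shows that it is real. By dominated convergence, it is continuous in $\lambda$, equals $2$ at $\lambda=0$, and tends to $-2$ as $\lambda\to\infty$. At a zero of this function, $\mathbb E[v(Z)Z^\top]=0$. ∎

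### A.3 Proof of Proposition 3.7

Take a maximal mask $s$ with distinct $i,j\in s$, and let $p$ be the density of $C_s$. Define

$$\psi=e^{-|z_s|^2}\prod_{k\in s}z_k^2,\qquad V=p^{-1}\big(\partial_j(p\psi)\,e_i-\partial_i(p\psi)\,e_j\big).$$

The vector field $V$ is analytic, bounded and not identically zero on $\mathbb R^s$. Since $\operatorname{div}(pV)=0$, its flow preserves the law of $Z\mid S=s$. The flow fixes every point with $z_k=0$ for some $k\in s$, and hence fixes every other $\mathbb R^t$.

At a small positive time, the flow map $v$ is not the identity on $\mathbb R^s$. It fixes two coordinate hyperplanes of $\mathbb R^s$ pointwise, so it is not affine there. Take $f=v$ and $\hat f=\mathrm{id}$. ∎

## B. Proof of the rigidity theorem (Theorem 3.4)

A *convex quadratic* will mean a quadratic polynomial with positive definite Hessian.

### B.1 Consequences of Gaussianity

**Lemma B.1.** *Let $v:\mathbb R^m\to\mathbb R^m$ be a rational local diffeomorphism such that*

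$$e^{-q}=|\det Dv|\sum_k e^{-q_k\circ v}\tag{4}$$

*for finitely many convex quadratics $q,q_k$. Then $\det Dv$ is constant, $q=q'\circ v$ for a convex quadratic $q'$, and $v$ is onto.*

*Proof.* We first show that there is no relation $\sum_k a_ke^{h_k}=0$ with $a_k,h_k$ rational, $a_k\neq0$, and $h_k-h_l$ nonconstant for $k\ne l$. Restrict to a generic line, take a shortest such relation, and normalize it as $1+\sum_{k\ge2}a_ke^{h_k}=0$. Its derivative is shorter, so all its coefficients vanish. In particular $\dot h_2=-\dot a_2/a_2$. The derivative of a rational function has no residues, so $a_2$ has no complex zeros or poles. Then $a_2$ and $h_2$ are constant, a contradiction.

In (4), merge the terms whose $q_k$ differ by constants. Since $v$ is open, the remaining functions $q_k\circ v$ have nonconstant differences. The determinant has constant sign, so $|\det Dv|$ is rational. By the first paragraph, only one term remains, and its exponent differs from $-q$ by a constant. This gives the first two claims. The identity $q=q'\circ v$ makes $v$ proper, so its image is both open and closed. ∎

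### B.2 Valuations and logarithmic forms

Let $K=\mathbb R(z_1,\dots,z_m)$. A *divisorial valuation* is a surjective valuation $\nu:K^\times\to\mathbb Z$, trivial on $\mathbb R$, whose residue field $\kappa$ has transcendence degree $m-1$ over $\mathbb R$.

We use the following standard fact. The valuation ring $\mathcal O_\nu$ is a localization of a finitely generated $\mathbb R$-algebra (Zariski; see Kollár and Mori, 1998, Lemma 2.45). As it is regular and of characteristic zero, its module of differentials is free with basis $d\pi,dt_2,\dots,dt_m$. Here $\nu(\pi)=1$, and the residues $\bar t_j$ form a transcendence basis of $\kappa$.

For $h\in K^\times$, define the order of a top form and the initial form of $h$ by

$$\operatorname{ord}_\nu(h\,d\pi\wedge dt_2\wedge\dots\wedge dt_m)=\nu(h),\qquad \operatorname{in}(h)=\overline{h\pi^{-\nu(h)}}\;T^{\nu(h)}\in\kappa(T).$$

**Lemma B.2.** *For $h_1,\dots,h_m\in K^\times$, we have $\operatorname{ord}_\nu\bigwedge_i dh_i/h_i\ge-1$. Equality holds if and only if the $\operatorname{in}(h_i)$ are algebraically independent over $\mathbb R$. Equivalently, the valuation of every nonzero real polynomial in the $h_i$ is the least valuation of its monomials.*

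*Proof.* Write $h_i=\pi^{a_i}u_i$ with $u_i$ a unit, so that $dh_i/h_i=a_i\,d\pi/\pi+du_i/u_i$. In the basis $d\pi/\pi,dt_2,\dots,dt_m$, these forms have a coefficient matrix with entries in $\mathcal O_\nu$. This gives the inequality.

Modulo $\pi$, the same matrix expresses the forms $d\operatorname{in}(h_i)/\operatorname{in}(h_i)$ in the basis $dT/T,d\bar t_2,\dots,d\bar t_m$. In characteristic zero, it is invertible exactly when the initial forms are algebraically independent. Separating powers of $T$, an algebraic relation among them is the same as a cancellation among monomials of equal valuation. ∎

### B.3 Classification of the possible poles

Put $N=m-1\geq 2$ and fix a convex quadratic $q$. Completing the square in $z_m$ gives

$$q=x^2+p(z_1,\dots,z_N),$$

where $(z_1,\dots,z_N,x)$ are affine coordinates and $p$ is a convex quadratic. We use the following notation.

- $R=\mathbb R[z_1,\dots,z_N,x]$, $\;P=z_1\cdots z_N$, and $\omega=dz_1\wedge\dots\wedge dz_N\wedge dx$.
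- $\sigma$ is the automorphism of $K$ that fixes $z_1,\dots,z_N$ and sends $x$ to $-x$.
- $\mathcal A$ is the set of valuations $\nu_G$, for irreducible $G\in R$, where $\nu_G$ counts factors of $G$.
- $\mathcal W$ is the set of divisorial valuations with $\operatorname{ord}_\nu\omega=0$ and $\nu(q)\ge0$.

We have $\mathcal A\subseteq\mathcal W$. An element of $K$ lies in $R$ exactly when all valuations in $\mathcal A$ are nonnegative on it. The monomials $z^\alpha q^kx^\varepsilon$, with $\alpha\in\mathbb N^N$, $k\in\mathbb N$ and $\varepsilon\in\{0,1\}$, form a basis of $R$ over $\mathbb R$.

**Lemma B.3.**

*(a) Every $\nu\in\mathcal W\setminus\mathcal A$ satisfies $\nu(P)\le0$.*

*(b) If $\nu\in\mathcal W\setminus\mathcal A$ and $\nu(P)=0$, then $\nu\circ\sigma=\nu$.*

*(c) For distinct $i,j\le N$, there is $\nu_{ij}\in\mathcal W\setminus\mathcal A$ whose value on a nonzero $F\in R$ is the minimum of $\alpha_i-\alpha_j-\varepsilon$ over the basis monomials of $F$.*

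*Proof.* Let $B=\mathbb R[z_1,\dots,z_N,q]$. Call a valuation of $K$ *special* if $\nu(q)=0$, the numbers $\nu(z_1),\dots,\nu(z_N)$ are integers with minimum $-1$, and the value of each element of $B$ is the least value of its monomials. We claim that a special valuation satisfies

$$\nu(F_0+xF_1)=\min\{\nu(F_0),\ \nu(F_1)-1\}\qquad(F_0,F_1\in B).\tag{5}$$

The lowest-weight part of $p-q=-x^2$ is a positive definite quadratic form in the variables of weight $-1$. In particular $\nu(x)=-1$. If $c$ denotes the right side of (5), then both $\nu(F_0\pm xF_1)$ are at least $c$. The product of these two elements is $F_0^2+(p-q)F_1^2\in B$. The lowest-weight parts of its two summands are nonnegative real polynomials, so they cannot cancel. The product thus has value $2c$, which proves (5).

*Parts (a) and (b).* Let $\nu\in\mathcal W$, and suppose first that $\nu\ge0$ on $R$. Since $\operatorname{ord}_\nu\omega=0$, the differentials of the coordinates generate the differentials of $\mathcal O_\nu$, and hence those of $\kappa$. So the image of $R$ in $\kappa$ has transcendence degree $m-1$. The kernel of $R\to\kappa$ is then a height-one prime $(G)$, and $\nu=\nu_G\in\mathcal A$.

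Now let $\nu\in\mathcal W\setminus\mathcal A$ and put $a=-\min_{i\le N}\nu(z_i)$. The identity $x^2=q-p$ and the preceding paragraph give $a\ge1$ and $\nu(x)\ge-a$. Let $J=\{i\le N:\nu(z_i)=-a\}$.

**Case 1: $\nu(x)>-a$.** The $J\times J$ block of the Hessian of $p$ is invertible. So $\nu(\partial_jp)=-a$ for some $j\in J$, since otherwise every $z_j$ with $j\in J$ would have value above $-a$. We have

$$\frac{dx}x\wedge\frac{dq}q\wedge\bigwedge_{i\le N,\ i\ne j}\frac{dz_i}{z_i}=\pm\frac{z_j\,\partial_jp}{Pxq}\,\omega .$$

Lemma B.2 gives $\nu(P)\le1-2a-\nu(x)-\nu(q)\le-a<0$.

**Case 2: $\nu(x)=-a$.** Here we use

$$\frac{dq}q\wedge\bigwedge_{i\le N}\frac{dz_i}{z_i}=\pm\frac{2x}{Pq}\,\omega .\tag{6}$$

Lemma B.2 gives $\nu(P)\le1-a-\nu(q)\le0$. This proves (a).

If $\nu(P)=0$, we are in Case 2 with $a=1$, $\nu(q)=0$ and equality in Lemma B.2. So $\nu$ is special, and (5) gives (b).

*Part (c).* Give $z_i$ weight $1$, give $z_j$ weight $-1$, and give the other generators of $B$ weight $0$. Extend the resulting monomial valuation from the fraction field of $B$ to its quadratic extension $K$. The extension $\nu_{ij}$ is special, so (5) gives the stated formula and shows that its value group is $\mathbb Z$. Its residue field is algebraic over that of the monomial valuation, so it has transcendence degree $m-1$.

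By Lemma B.2, the form (6) has order $-1$. Since $\nu_{ij}(x)=-1$ and $\nu_{ij}(P)=\nu_{ij}(q)=0$, we get $\operatorname{ord}_{\nu_{ij}}\omega=0$. Finally, $\nu_{ij}\notin\mathcal A$ because $\nu_{ij}(z_j)<0$. ∎

### B.4 Concluding the proof of Theorem 3.4

Replacing $v$ by $\mathrm{id}_{\mathbb R^3}\times v$, with a standard Gaussian on the new factor, we may assume $N\ge3$. By the change of variables formula and Lemma B.1, $\det Dv$ is constant and $q=q'\circ v$ for convex quadratics $q,q'$.

Put $z_i'=v_i(z)$. Since $v^{-1}$ is rational, $K=\mathbb R(z'_1,\dots,z_m')$, and the element $q\in K$ is also a convex quadratic in $z'$. Define $x',R',P',\omega',\sigma',\mathcal A'$ from these coordinates as in Sec. B.3. The form $\omega'$ is a constant multiple of $\omega$, so **both coordinate systems define the same set $\mathcal W$**.

Let $\mathcal O\subset K$ be the ring of functions that are rational on $\mathbb R^m$. It is a localization of both $R$ and $R'$. For $i\le N$, the function $z_i'$ vanishes on $\{z_i=0\}$, so $z_i$ divides its numerator. By symmetry, $u_i=z_i'/z_i$ is a unit of $\mathcal O$. In particular, it has constant sign on $\mathbb R^m$. Localizing $\mathcal O$ at the prime $z_i\mathcal O=z_i'\mathcal O$ shows that

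$$\nu_{z_i}=\nu_{z_i'}\qquad(i\le N).\tag{7}$$

**Step 1: $P/P'$ is constant.** By (7), each $\nu_{z_i}$ with $i\le N$ takes the value $1$ on both $P$ and $P'$. Let $\nu$ be any other member of $\mathcal A$, so that $\nu(P)=0$. If $\nu\in\mathcal A'$, then $\nu(P')=0$. Otherwise $\nu(P')\le0$, by Lemma B.3(a) in the primed coordinates. Hence $P/P'\in R$.

Define the degree of a rational function of $z$ as the degree of its numerator minus that of its denominator. The identity $q=q'\circ v$ gives $|v(z)|=O(1+|z|)$, so $\deg z_i'\le1$ for all $i$. On the other hand,

$$0=\deg\det Dv\le\sum_{i=1}^m(\deg z_i'-1).$$

Thus every $z_i'$ has degree one, and the polynomial $P/P'$ has degree zero.

**Step 2: $\sigma'$ permutes $\mathcal A$.** By Step 1, the set $\mathcal V=\{\nu\in\mathcal W:\nu(P)\ge0\}$ is the same in both coordinate systems. It contains $\mathcal A$ and $\mathcal A'$, so we can write

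$$\mathcal V=\mathcal A\sqcup\mathcal T=\mathcal A'\sqcup\mathcal T'.$$

The automorphism $\sigma'$ fixes $q$ and $P$ and changes the sign of $\omega$. Therefore $\nu\mapsto\nu\circ\sigma'$ permutes $\mathcal V$. By Lemma B.3(a,b), it fixes every member of $\mathcal T'$. It suffices to show that it also fixes every member of $\mathcal T$.

Suppose that it moves $\nu_0\in\mathcal T$. Then $\nu_0\in\mathcal A'$, say $\nu_0=\nu_G$ with $G$ irreducible in $R'$, and $G$ does not divide $\sigma'G$. Consider

$$F=\sigma'G/G.$$

We have $\nu_0(F)=-1$. All other members of $\mathcal A'$ are nonnegative on $F$, and all members of $\mathcal T'$ vanish on it. So $\nu(F)\ge0$ for every $\nu\in\mathcal V\setminus\{\nu_0\}$.

This set contains $\mathcal A$, so $F\in R$. It also contains all the $\nu_{ij}$, with at most one exception. Each basis monomial $z^\alpha q^kx^\varepsilon$ of $F$ therefore satisfies $\alpha_i-\alpha_j\ge\varepsilon$ and $\alpha_j-\alpha_i\ge\varepsilon$ for all pairs $\{i,j\}$ but at most one. The complete graph on $N\ge3$ vertices stays connected when an edge is removed. Hence $\varepsilon=0$ and $\alpha_1=\dots=\alpha_N$. Thus $F\in\mathbb R[P,q]$, which gives $\nu_0(F)\ge0$, a contradiction.

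**Step 3: $v$ matches one more pair of hyperplanes.** Let $i\le N$. The automorphism $\sigma'$ permutes $\mathcal A$, and it fixes $\nu_{z_i}$ by (7). So every member of $\mathcal A$ vanishes on $\sigma'z_i/z_i$, and this ratio is a constant $c_i$. As $\sigma'$ is an involution, $c_i^2=1$.

Moreover, $c_i=u_i/\sigma'u_i$. This is positive, because $u_i$ has constant sign and $\sigma'$ acts by composition with a diffeomorphism of $\mathbb R^m$. Hence $\sigma'$ fixes $z_1,\dots,z_N$ and $q$. It is not the identity, so $\sigma'=\sigma$. Comparing the fixed points in $\mathbb R^m$ gives $\{x=0\}=\{x'=0\}$.

**Step 4: $v$ is affine.** In the affine coordinates $(z_1,\dots,z_N,x)$ and $(z_1',\dots,z_N',x')$, the map $v$ now matches all $m$ coordinate hyperplanes. Step 1 therefore applies with any one coordinate playing the role of the last. So the product of any $m-1$ of the ratios

$$z_1'/z_1,\ \dots,\ z_N'/z_N,\ x'/x$$

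is constant. The ratios are then proportional to each other, and their $(m-1)$-th powers are constant. Hence each ratio is constant, and $v$ is affine. ∎

## C. Proofs of the identifiability results

Put $v=g\circ f$. By (1) and continuity, $\hat f\circ v=f$ on all of $\mathcal Z$. In particular, $v$ is continuous and injective. For a mask $s$, let $\tau(s)$ be the set of components of $v$ that are not identically zero on $\mathbb R^s$.

**Lemma C.1.** *Suppose that $|\tau(t)|=|t|$ for every mask $t$, and that $v(\mathbb R^s)=\mathbb R^{\tau(s)}$ for every maximal mask $s$.*

*(a) If $r$ is an intersection of masks, then $v(\mathbb R^r)$ is a coordinate subspace of dimension $|r|$.*

*(b) If $v$ is affine on $\mathbb R^s$ for every maximal $s$, then $v$ is a permutation composed with a nonzero scaling.*

*Proof.* By invariance of domain, $v:\mathbb R^s\to\mathbb R^{\tau(s)}$ is a homeomorphism for maximal $s$. For a mask $t\subseteq s$, the set $v(\mathbb R^t)$ is therefore closed. It is also open in $\mathbb R^{\tau(t)}$, so it equals $\mathbb R^{\tau(t)}$. Injective maps commute with intersections and homeomorphisms preserve dimension, which gives (a).

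By Ass. 2.1, every singleton is an intersection of masks. So $v$ permutes the axes and fixes their common point $0$. In case (b), it follows that $v(z)=\sum_jz_jv(e_j)$ on $\mathcal Z$, where the $v(e_j)$ are nonzero and lie on distinct axes. ∎

### C.1 Proof of Theorem 3.3

Let $e$ and $\hat e$ be the rational left inverses of $f$ and $\hat f$. Then $v=\hat e\circ f$ is rational on $\mathcal Z$, and its left inverse $e\circ\hat f$ is rational on $v(\mathcal Z)$. By the chain rule, $v$ is an immersion on each $\mathbb R^s$, so $|\tau(s)|\ge|s|$.

A nonzero rational function is nonzero almost everywhere. Hence (2) reads

$$\sum_s\mathbb P(S=s)\,|\tau(s)|\le\sum_s\mathbb P(S=s)\,|s|.$$

It follows that $|\tau(s)|=|s|$ for all $s$. So $v$ maps $\mathbb R^s$ diffeomorphically onto an open set $U_s\subseteq\mathbb R^{\tau(s)}$.

Let $s$ be maximal. We restrict the law of $v(Z)$ to $U_s$ and compute its absolutely continuous part, with respect to Lebesgue measure on $\mathbb R^{\tau(s)}$, in two ways.

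- By injectivity, a mask $t\ne s$ contributes only on the null set $v(\mathbb R^{s\cap t})$. So this part is $\mathbb P(S=s)$ times the image of the law of $C_s$.
- In the mixture (3′), a component whose support is not contained in $\mathbb R^{\tau(s)}$ gives this subspace mass zero. A component supported on a proper affine subspace of it is singular. So this part is a positive combination of non-degenerate Gaussian densities on $\mathbb R^{\tau(s)}$.

Changing variables gives (4) almost everywhere on $\mathbb R^s$, and by continuity everywhere. By Lemma B.1, $v$ maps $\mathbb R^s$ onto $\mathbb R^{\tau(s)}$ and carries the law of $C_s$ to a non-degenerate Gaussian. Its inverse is rational on $\mathbb R^{\tau(s)}$.

By Ass. 3.1, at least $|s|-1$ of the sets $s\setminus\{i\}$ are intersections of masks. By Lemma C.1(a), $v$ maps the corresponding hyperplanes onto distinct coordinate hyperplanes of $\mathbb R^{\tau(s)}$. After renumbering coordinates, Thm. 3.4 shows that $v$ is affine on $\mathbb R^s$. Lemma C.1(b) gives the first claim.

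The equivalence follows from Thm. 3.2 and the fact that (3) implies (3′). ∎

### C.2 Proof of Corollary 3.5

By Thm. 3.2, identifiability implies Ass. 3.1. Let $d_k$ be the number of masks that contain $k$. By Ass. 2.1, $d_k\ge1$. We claim that $d_k\ge|t|$ whenever $k\in t\in\mathcal S$.

Choose a maximal mask $s\supseteq t$. Let $i_0\in s$ be its exceptional index, or any index if there is no exception. The following masks $t'$ contain $k$:

- the mask $s$ itself;
- for each $i\in s\setminus\{k,i_0\}$, a mask with $s\setminus t'=\{i\}$;
- if $i_0\ne k$, a mask that contains $k$ and omits $i_0$, given by Ass. 2.1.

These $|s|$ masks have different sets $s\setminus t'$, which proves the claim. A standard double count now gives

$$n=\sum_k\sum_{t\ni k}\frac1{d_k}\le\sum_{t\neq\emptyset}\sum_{k\in t}\frac1{|t|}=|\mathcal S\setminus\{\emptyset\}|.$$

The masks $[n]\setminus\{i\}$ satisfy Ass. 2.1 and 3.1, so they suffice by Thm. 3.3. ∎

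The same count gives the last entry of Table 1, since masks of size at most two that satisfy Ass. 2.1 also satisfy Ass. 3.1. The $n$ singletons attain the bound.

### C.3 Proof of Theorem 3.6

**Necessity.** If the condition fails, there is a maximal mask $s$ such that either $|s|\ge3$, or $s=\{i,j\}$ and $\mu_i\mu_j\ne0$. Choose $z^0\in\mathbb R^s$ with $z_k^0\neq0$ for all $k\in s$, taking $z^0=\mu_s$ in the second case.

Let $u$ be affine coordinates on $\mathbb R^s$ in which $C_s$ is standard normal, and put $u^0=u(z^0)$. We can arrange that $u^0_1=u^0_2=0$. In the first case this takes a rotation, and in the second case $u^0=0$. Apply Lemma A.1 with

$$\zeta=u_1+\mathrm iu_2,\qquad \xi=\big((u_l)_{l\ge3},(z_k)_{k\notin s}\big),\qquad h=\max\{0,\ \epsilon^2-|u-u^0|^2\}.$$

For small $\epsilon$, the function $h$ vanishes whenever $z_k=0$ for some $k\in s$, and hence on every other $\mathbb R^t$. The resulting indistinguishable pair is piecewise cubic.

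**Sufficiency.** The map $v=\hat f^{-1}\circ f$ is semialgebraic on $\mathcal Z$. We use three standard facts (Bochnak et al., 1998):

- Injective semialgebraic maps and closures preserve dimension.
- A semialgebraic map is $C^1$ outside a closed semialgebraic set of lower dimension.
- A semialgebraic set has finitely many connected components.

By (3), the closure of $v(\mathbb R^s)$ is an affine subspace, and its dimension is $|s|$. Each component in $\tau(s)$ is almost surely nonzero given $S=s$, and $|\tau(s)|\ge|s|$. As in App. C.1, constraint (2) forces $|\tau(s)|=|s|$. So $v(Z)\mid S=s$ is a non-degenerate Gaussian on $\mathbb R^{\tau(s)}$.

If $|s|=1$, then $v$ is a monotone map between normal laws. It is therefore affine and onto.

If $|s|=2$, choose affine coordinates in which both Gaussians are standard. Outside a closed semialgebraic set $E$ of dimension at most one,

$$|\det Dv(u)|=e^{H(u)},\qquad H(u)=\tfrac12\big(|v(u)|^2-|u|^2\big).$$

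Both $H$ and $e^H$ are semialgebraic there, whereas the exponential function is not semialgebraic on any interval. So $H$ is constant on each of the finitely many components of $\mathbb R^2\setminus E$. By continuity, it is constant on $\mathbb R^2$. Thus $v$ is proper with dense image, hence onto. Comparing the minima of $|v|$ and $|u|$ gives $H=0$.

It follows that $v$ restricts to a homeomorphism of each circle centered at $0$, with angular derivative $\pm1$ outside $E$. All but finitely many of these circles meet $E$ in a finite set. On those circles $v$ is an isometry, and by continuity it is an isometry on all of them. Hence

$$v(u)=O(|u|)\,u\qquad\text{for a continuous map }O:(0,\infty)\to \mathrm O(2).$$

The hypotheses of Lemma C.1 now hold, so $v$ maps both original coordinate axes of $\mathbb R^s$ onto lines. Since $\mu_i\mu_j=0$, one of these axes passes through $u=0$. Therefore every $O(r)$ maps one fixed line through $0$ onto another fixed line. Only four orthogonal matrices do so, and so $O$ is constant. Thus $v$ is affine on every $\mathbb R^s$, and Lemma C.1(b) completes the proof. ∎
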